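# The Optimal Gain Exponent in Quantized Input-to-State Stabilization of Nonlinear Systems under Denial-of-Service

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a smooth nonlinear plant that is driven by an additive disturbance of unknown size and controlled through $B$-bit packets. The packets are exposed to Denial-of-Service (DoS) attacks whose frequency and duration bounds leave a positive fraction of them intact. Suppose that the linearization is stabilizable and that the largest real part $\lambda$ of its eigenvalues is positive. We determine the least $B$ that permits local exponential input-to-state stability and, for every sufficient $B$, the optimal exponent of the disturbance gain. The response to disturbances of small size $r$ can be made $O(r|\ln r|^p)$ if $p>\lambda/C$, and cannot if $p<\lambda/C$. With acknowledgments, $C$ is the guaranteed rate of delivered information. Without them, $C$ is the zero-error capacity of the attacked channel, which is strictly smaller when the attacker's burst allowances are large enough. The least $B$ is the same in both cases. The stabilization is global for linear plants and for dissipative plants that are globally stabilizable by smooth state feedback.

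## 1 Introduction

A feedback loop closed over a network has to cope with a finite data rate, with attacks on the link, and with disturbances acting on the plant. This paper concerns Denial-of-Service (DoS) attacks, described by the frequency and duration model of De Persis and Tesi (2015). We ask how many bits a nonlinear plant needs when all three effects are present, and how much robustness these bits can provide.

Without attacks and disturbances, the rate needed for local stabilization is given by the unstable eigenvalues of the linearization (Nair et al., 2004); see Colonius (2012) for prescribed decay rates. Larger rates, given in terms of Lipschitz constants, suffice on large sets of initial states (De Persis and Isidori, 2004; Liberzon and Hespanha, 2005). Quantized control under DoS was studied for linear plants by Wakaiki et al. (2020) and Feng et al. (2021), and through linearization by Kato et al. (2020). Liu et al. (2021) gave a linear design that needs no acknowledgments (ACKs).

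Our starting point is the work of Shi, Feng and Ishii (2021), who stabilize general nonlinear plants under DoS with sufficiently large packets. Their design uses ACKs, a known bound on the initial state, and an undisturbed plant. They observe that their bound is conservative and that a tight one is hard to obtain.

Once a disturbance of unknown size is admitted, no bound on the state can be agreed in advance, and the natural goal is input-to-state stability (ISS). For linear plants and reliable channels, ISS was achieved by Liberzon and Nešić (2007), by Sharon and Liberzon (2012) at rates approaching the minimum, and recently by Zamani and Yang (2026). The gains in these works are nonlinear. Martins (2006) proved that for unstable plants this is unavoidable, even locally. To our knowledge, it has remained unknown how close to linear the gain can be, even for linear plants without attacks.

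In this paper, we answer this question under DoS. Let the linearization be stabilizable, with eigenvalues $\lambda_i$ and $\lambda=\max_i\operatorname{Re}\lambda_i>0$. Let $C_a$ be the guaranteed rate of delivered information, and let $C_0\le C_a$ be the zero-error capacity of the attacked channel without feedback. We show that local exponential ISS is achievable, with or without ACKs, if and only if

$$C_a>\sum_i(\operatorname{Re}\lambda_i)^+ .$$

In that case, the infimum of the exponents $p$ for which a gain $O(r|\ln r|^p)$, $r\to0$, is achievable equals

$$\lambda/C_a\ \text{ with ACKs},\qquad \lambda/C_0\ \text{ without ACKs}.$$

We also prove that $C_0<C_a$ for every packet size if the attacker's burst allowances are large enough. Against such attackers, ACKs save no bits but strictly improve the gain.

The stabilization is global for linear plants and for dissipative plants that are globally stabilizable by smooth state feedback. The results extend to a prescribed decay rate. The form of the rate condition is familiar from the works above. The main contributions are the exact exponents and a scheme that approaches them whenever the rate condition holds.

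Zero-error capacities (Shannon, 1956) entered control through Matveev and Savkin (2007). They showed that for linear plants with bounded disturbances over memoryless channels, the capacity with feedback governs stabilization even when there is no feedback link, because the controller can signal through the plant; see also Sahai and Mitter (2006). The capacity without feedback governs estimation, also over finite-state channels (Saberi et al., 2020). We borrow the signaling idea. We then show that it fails while the size of the disturbance is still unknown to the controller, which is why both capacities appear in a single stabilization problem.

Section 2 states the problem and Section 3 describes the encoder and the controller. Sections 4 and 5 establish local and global stability. Section 6 proves the matching lower bounds and the main theorem. Section 7 gives two examples and Section 8 concludes.

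## 2 Problem formulation

### 2.1 Notation

We write $|\cdot|$ for the Euclidean norm, $\mathcal B(r)$ for the closed ball of radius $r$ about the origin, $a^+=\max\{a,0\}$, and $\|w\|_I=\sup_{s\in I}|w(s)|$. The subscript is omitted for $I=[0,\infty[$. The letter $c$ denotes positive constants that may change from line to line and do not depend on time, initial state, disturbance or attack.

For $p\ge0$, let

$$\gamma_p(r)=r\,(1+p+|\ln r|)^p,\qquad\gamma_p(0)=0 .$$

This function is of class $\mathcal K_\infty$. It satisfies $\gamma_p(r)\ge r$, and $\gamma_p(Kr)\le K(1+\ln K)^p\gamma_p(r)$ for $K\ge1$.

### 2.2 Quantized Feedback with Unknown Disturbances

The plant is

$$\dot x=f(x,u)+w,\qquad x(0)=x_0, \tag{1}$$

where $x\in\mathbb R^n$, $u\in\mathbb R^m$, $f$ is smooth, $f(0,0)=0$, and $w$ is measurable and locally bounded. Put $A=\partial_xf(0,0)$ and $G=\partial_uf(0,0)$. There is a constant $K_0$ such that

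$$|f(x,u)-Ax-Gu|\le K_0(|x|+|u|)^2\quad\text{for }|x|,|u|\le1 . \tag{2}$$

With $\lambda_1,\dots,\lambda_n$ the eigenvalues of $A$, define

$$\lambda=\max_i\operatorname{Re}\lambda_i,\qquad\Lambda(\omega)=\sum_{i=1}^n(\operatorname{Re}\lambda_i+\omega)^+ .$$

At each instant $t_i=i\Delta$, the encoder sends one of $q=2^B$ symbols, where $B\ge1$. The symbol is a function of $x(t_0),\dots,x(t_i)$. In the setting *with ACKs*, it may also depend on which earlier packets were lost. In the setting *without ACKs*, it may not.

At $t_i$, the controller either receives the symbol or notices that nothing has arrived. From its observations so far, it selects a bounded measurable input on the *slot* $[t_i,t_{i+1}[$. A *scheme* is any such deterministic encoder–controller pair.

For $\omega\ge0$ and $\gamma\in\mathcal K_\infty$, set

$$\rho_\gamma(t)=\max\Big\{\mathrm e^{-\omega t}\gamma(|x_0|),\ \sup_{0\le s<t}\mathrm e^{-\omega(t-s)}\gamma(|w(s)|)\Big\}.$$

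For $t\ge\theta$, this definition gives

$$\max\big\{\rho_\gamma(\theta),\ \gamma(\|w\|_{[\theta,t[})\big\}\le\mathrm e^{\omega(t-\theta)}\rho_\gamma(t). \tag{3}$$

**Definition 1.** A scheme achieves *local ISS with decay rate $\omega$ and gain $\gamma$* if there is $r_0>0$ with the following property. For every admissible attack (Section 2.3) and all $|x_0|\le r_0$, $\|w\|\le r_0$, the solution exists for all $t\ge0$ and

$$|x(t)|+|u(t)|\le\rho_\gamma(t). \tag{4}$$

The property is *global* if $r_0=\infty$, and *exponential* if $\omega>0$. The gain has *exponent* $p\ge0$ if $\gamma(r)=O(r|\ln r|^p)$ as $r\to0$.

For $\omega=0$, (4) is only a bound in terms of $|x_0|$ and $\|w\|$; we allow this value in the lower bounds. We assume throughout that $\lambda+\omega>0$. If $\lambda+\omega<0$, zero input already gives a linear gain locally.

### 2.3 Time-constrained Denial-of-Service

An attack is a collection of disjoint intervals $H_k=\{h_k\}\cup[h_k,h_k+\tau_k[$ with $h_k,\tau_k\ge0$. An interval with $\tau_k=0$ is a pulse. Packet $i$ is lost exactly when $t_i\in\bigcup_kH_k$.

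**Assumption 1 (DoS frequency and duration).** Constants $\eta,\kappa\ge0$ and $\tau_D,T>0$ are given, with

$$\sigma:=1-\frac1T-\frac\Delta{\tau_D}>0 .$$

The admissible attacks are those for which every closed time interval of length $t$ contains at most $\eta+t/\tau_D$ of the points $h_k$ and meets $\bigcup_kH_k$ in measure at most $\kappa+t/T$.

This assumption is in force throughout. Call $E\subset\{0,\dots,N-1\}$ a *loss pattern* of length $N$ if, for some admissible attack and some $i$, it is the set of $j<N$ for which packet $i+j$ is lost. Let $s_N$ be the minimum of $N-\#E$ over these patterns.

A *zero-error code* is a set of $q$-ary words of length $N$, no two of which agree outside a loss pattern. Let $M_N$ be the largest size of such a code. Define

$$\sigma_*=\sup_N\frac{s_N}N,\qquad C_a=\frac{\sigma_*B\ln2}\Delta,\qquad C_0=\sup_N\frac{\ln M_N}{N\Delta}. \tag{5}$$

From now on, **$C$ stands for $C_a$ in the setting with ACKs and for $C_0$ in the setting without ACKs.**

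**Lemma 1.**

(a) $s_N\ge\sigma N-1-\eta-\kappa/\Delta$. In particular, we can fix an integer $b$ with $s_b\ge1$.

(b) The suprema in (5) are limits as $N\to\infty$. Moreover, $\sigma_*\ge\sigma$ and $0<C_0\le C_a$.

(c) For every loss pattern $E$, some admissible attack destroys all packets with index in $E\setminus\{0,\dots,b-1\}$.

*Proof.* The window $[t_i,t_{i+N-1}]$ meets at most $1+\eta+N\Delta/\tau_D$ attack intervals. An intersection of length $\tau$ contains at most $1+\tau/\Delta$ sampling instants. Summation gives (a).

A loss pattern of length $N+N'$ splits into loss patterns of lengths $N$ and $N'$. Hence $s_N$ and $\ln M_N$ are superadditive, and Fekete's lemma gives the limits. We have $M_N\le q^{s_N}$ by definition, and $M_b\ge q$ by repeating a symbol $b$ times. This proves (b).

For (c), let $E$ occur in the window starting at $t_i$. Delete the intervals with $h_k<t_i$ and shift the others by $-t_i$. The result is admissible. At most one deleted interval reaches into the window, and it covers an initial segment of fewer than $b$ packets. ∎

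Proposition 5 will show that $\sigma_*=\sigma$ when $\eta$ and $\kappa$ are large enough.

## 3 Quantized State Feedback

In Sections 3–5, we fix $\omega>0$ and impose the following condition.

**Assumption 2.** Every uncontrollable eigenvalue of $(A,G)$ has real part less than $-\omega$.

Let $B$ and $p$ satisfy

$$C_a>\Lambda(\omega),\qquad p>\frac{\lambda+\omega}C . \tag{6}$$

Choose $\lambda'>\lambda$ and $0<C'<C$ with $(\lambda'+\omega)/C'\le p$.

Time is divided into *frames* of $N$ slots and duration $P=N\Delta$. The first $2b$ packets of a frame are its *header*. They carry two bits, each repeated $b$ times, so the header is always decoded. Its four values are *idle*, *new*, *continue* and *search*; the last is used only in Section 5. The input is zero during every header. The next $N'=N-2b-1$ packets are the *payload*, and the last packet is unused.

Let $\mathcal R$ be the controllable subspace of $(A,G)$, and let $Q=\lceil\mathrm e^{C'P}\rceil$.

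**Lemma 2.** The following hold for all sufficiently large $N$.

(a) $\|\mathrm e^{AP}\|\le\frac12\mathrm e^{\lambda'P}$.

(b) A payload can convey any one of $4Q$ messages without error, using the channel alone.

(c) There is a set $\mathcal Z\subset\mathcal R$ with $\#\mathcal Z\le q^{s_{N'}}$ such that each point of $\mathrm e^{AP}\mathcal B(1)$ is within $\frac12\mathrm e^{-\omega P}$ of $\mathcal Z$.

*Proof.* Part (a) follows from $\lambda'>\lambda$.

With ACKs, repeating each symbol until it arrives conveys $q^{s_{N'}}$ messages. Without ACKs, a zero-error code conveys $M_{N'}$ messages. In each setting this number is $\mathrm e^{(C+o(1))P}$, which proves (b).

For (c), let $Y=\mathrm e^{(A+\omega I)P}\mathcal B(1)$. In real Jordan coordinates, $Y$ lies in a box whose $i$th side is at most $c(1+P)^n\mathrm e^{(\operatorname{Re}\lambda_i+\omega)P}$. Thus $Y$ is covered by $\mathrm e^{(\Lambda(\omega)+o(1))P}$ balls of radius $1/4$. By (6), this number is at most $q^{s_{N'}}$ for large $N$.

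The eigenvalues induced by $A$ on $\mathbb R^n/\mathcal R$ are the uncontrollable ones. By Assumption 2, $Y$ therefore lies within $1/4$ of $\mathcal R$ for large $N$. Project the centers of the balls orthogonally onto $\mathcal R$ and multiply them by $\mathrm e^{-\omega P}$ to obtain $\mathcal Z$. ∎

Fix such an $N$, together with a map from the words of length $s_{N'}$ onto $\mathcal Z$. Since $\lambda>-\omega$, Assumption 2 gives $\mathcal R\ne\{0\}$, so we can fix a unit vector $z_*\in\mathcal R$. Also fix a linear map $z\mapsto u_z$ from $\mathcal R$ to continuous inputs on $[0,\Delta]$ such that

$$\int_0^\Delta\mathrm e^{A(\Delta-s)}Gu_z(s)\,ds=z .$$

The encoder maintains a quantization range $L$. It is constant during a frame and is replaced by $L^+$ at the end of the frame. An *overflow* occurs if $|x|>L^+$ at that instant.

An *episode* starts at time $0$ and at each overflow. Let $r=|x|$ at its start.

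- If $r=0$, then $L=L^+=0$, the headers are *idle*, and the input is zero.
- If $r>0$, the encoder sets $j=\lceil\ln r\rceil$ and $L=\mathrm e^j$. The first header is *new* and the later ones are *continue*.

In particular, $|x|\le L$ at the start of every frame. An episode with $r>0$ passes through the following two stages, unless an overflow ends it.

*Stage a) Announcing frames.* The encoder sends the base-$Q$ digits of $|j|$, one per frame, using Lemma 2(b). Each digit is accompanied by the sign of $j$ and by a bit that tells whether it is the last digit. The number of these frames satisfies

$$\ell\le1+\frac{\ln(1+|j|)}{C'P}. \tag{7}$$

The input is zero and $L^+=\mathrm e^{\lambda'P}L$. After this stage, the controller knows $L$.

*Stage b) Correcting frames.* Here $L^+=\mathrm e^{-\omega P}L$. At the start $\theta$ of the frame, the encoder selects $z\in\mathcal Z$ with

$$|\mathrm e^{AP}x(\theta)-Lz|\le\tfrac12L^+ . \tag{8}$$

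It sends a word representing $z$, one symbol at a time. In each payload slot, the controller applies $Lu_{z_*}$ if the packet has arrived and zero otherwise. The encoder moves on to the next symbol if

$$|x(t_{i+1})-\mathrm e^{A\Delta}x(t_i)|>L/2, \tag{9}$$

and repeats the symbol otherwise. Once the word is exhausted, it sends a fixed symbol.

The controller reads the first $s_{N'}$ payload symbols that it receives as a point $\hat z\in\mathcal Z$. Let $y\in\mathcal R$ be the effect at time $\theta+P$ of its payload inputs on the linear system $\dot x=Ax+Gu$. In the last slot, it applies $u_{-y-L\hat z}$.

A large disturbance can make the test (9) fail, so that $\hat z\ne z$. It cannot desynchronize the stage or the value of $L$, because headers and announcements do not rely on (9).

## 4 Local Input-to-State Stabilization with DoS

We first show that an overflow can only be caused by a disturbance comparable to the current range.

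**Lemma 3.** There are $K\ge1$, $\varepsilon\in\,]0,1]$ and $\bar L>0$ with the following properties. Consider a frame $[\theta,\theta+P[$ with $|x(\theta)|\le L\le\bar L$, and put $W=\|w\|_{[\theta,\theta+P[}$.

(a) $|u|\le KL$ in the frame.

(b) If $W\le\bar L$, then $|x|\le K(L+W)$ on $[\theta,\theta+P]$.

(c) If $W\le\varepsilon L$, then $|x(\theta+P)|\le L^+$.

For a linear plant, one can take $\bar L=\infty$.

*Proof.* Whatever symbols arrive, the input is $L$ times one of finitely many bounded functions. This gives (a).

For $|x|,|u|\le1$, we have $|f(x,u)|\le c(|x|+|u|)$. After enlarging $K$, Gronwall's inequality gives (b), provided that $\bar L$ is small enough for these bounds to stay below $1$.

For (c), write $\dot x=Ax+Gu+d$. By (2), (a) and (b),

$$|d|\le(\varepsilon+9K_0K^2\bar L)L .$$

Decrease $\varepsilon$ and $\bar L$ so that, over any subinterval of the frame, $d$ contributes at most $\frac14\mathrm e^{-\omega P}L$ to the variation-of-constants formula. This quantity is at most $L/4$ and at most $L^+/4$.

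In an idle frame, $W=0$ and the state remains zero. In an announcing frame, Lemma 2(a) gives $|x(\theta+P)|\le\frac34L^+$.

In a correcting frame, the vector in (9) is within $L/4$ of $Lz_*$ if the packet arrived, and within $L/4$ of zero otherwise. The encoder thus identifies every loss correctly. At least $s_{N'}$ payload packets arrive, so $\hat z=z$. The last slot cancels $y$, and (8) gives $|x(\theta+P)|\le\frac34L^+$.

For a linear plant, $d=w$ and no smallness of $L$ or $W$ is needed. ∎

With $K_1=K(1+1/\varepsilon)$, parts (b) and (c) show that an overflow at the end of a frame with $L,W\le\bar L$ implies

$$|x(\theta+P)|\le K_1W . \tag{10}$$

**Lemma 4.** There is $K_2$ such that, in an episode starting at time $\theta$ with $r=|x(\theta)|$, the range in force at time $t$ satisfies

$$L\le K_2\,\gamma_p(r)\,\mathrm e^{-\omega(t-\theta)} .$$

*Proof.* The case $r=0$ is clear. Otherwise, after $k$ frames,

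$$L\le\mathrm e\,r\,\mathrm e^{(\lambda'+\omega)P\ell}\,\mathrm e^{-\omega kP}.$$

By (7) and the choice of $\lambda'$ and $C'$,

$$\mathrm e^{(\lambda'+\omega)P\ell}\le\mathrm e^{(\lambda'+\omega)P}(1+|j|)^p\le c\,(1+p+|\ln r|)^p .$$

The claim follows because $t-\theta<(k+1)P$. ∎

Fix $\delta>0$ with $K_2\gamma_p(\delta)\le\bar L$. Lemma 3 then applies to every frame of an episode that starts in $\mathcal B(\delta)$.

**Proposition 1.** Under Assumption 2 and (6), the scheme achieves local ISS with decay rate $\omega$ and gain $c\gamma_p$. For a linear plant, the property is global.

*Proof.* Take $r_0=\min\{\delta/K_1,\bar L\}$, which is infinite in the linear case. By (10) and induction, every episode starts in $\mathcal B(\delta)$.

Write $\rho=\rho_{\gamma_p}$. At the start $\theta$ of any episode,

$$\gamma_p(|x(\theta)|)\le c\rho(\theta). \tag{11}$$

This is immediate for $\theta=0$, and follows from (10) and (3) after an overflow. Lemma 4, (11) and (3) then give $L\le c\rho(t)$ throughout the episode.

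Let $\theta'$ be the start of the frame containing $t$. Setting $w$ to zero from time $t$ on changes neither $x(t)$ nor $u(t)$. Lemma 3 and (3) therefore yield

$$|x(t)|+|u(t)|\le2KL+K\|w\|_{[\theta',t[}\le c\rho(t). \tag{12}$$

∎

**Remark 1.** Adjustable ranges go back to Brockett and Liberzon (2000). Coding over long blocks followed by a deadbeat correction appears in Nair and Evans (2004). Estimates like (10) are used in earlier ISS designs, for example in Zamani and Yang (2026, Lemma 5).

The difference here lies in the recovery from an overflow. A geometric zoom needs a time proportional to the number of scales that it crosses. We send the index of the scale in positional notation, as in the integer codes of Elias (1975). This takes a time of about $\ln|\ln r|/C'$, during which the state grows only by a power of $|\ln r|$.

## 5 Global Stabilization under DoS

Large states require information on $f$ away from the origin. The first assumption below is the stabilizability condition of Shi et al. (2021). The second makes the state ultimately bounded under bounded inputs; it allows an unstable origin and chaotic dynamics.

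**Assumption 3.** There is a smooth feedback $k$ with $k(0)=0$ such that the origin of $\dot x=f(x,k(x))$ is globally asymptotically stable.

**Assumption 4 (Dissipativity).** There are a proper $C^1$ function $V\ge0$, a constant $a>0$ and a continuous nondecreasing function $\chi\ge0$ such that, for all $x,u,w$,

$$\frac{\partial V}{\partial x}\big(f(x,u)+w\big)\le-aV(x)+\chi(|u|+|w|).$$

**Lemma 5.** Let Assumption 4 hold and let $U>0$. There are $D>0$ and $\bar\gamma\in\mathcal K_\infty$, with $\bar\gamma\ge\gamma_p$ everywhere and $\bar\gamma=\gamma_p$ near zero, such that every solution with $|u|\le U$ exists for all time and satisfies

$$|x(t)|\le D+\rho_{\bar\gamma}(t).$$

*Proof.* Choose continuous nondecreasing functions $\psi$ and $g\ge1$ with

$$|x|\le\psi(V(x)),\qquad g(|x|)\ge2V(x),\qquad g(r)\ge\tfrac4a\chi(U+r).$$

Integrating the inequality in Assumption 4 gives

$$V(x(t))\le\tfrac12\mathrm e^{-at/2}g(|x_0|)+\tfrac12\sup_{s<t}\mathrm e^{-a(t-s)/2}g(|w(s)|),$$

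so there is no finite escape. It also follows that

$$V(x(t))\le2\mathrm e^{-a(t-s)/2}g(r)$$

for some pair $(s,r)$ equal to $(0,|x_0|)$ or to $(s,|w(s)|)$ with $s<t$.

If $V(x(t))\le2g(1)$, then $|x(t)|\le D:=\psi(2g(1))$. Otherwise $r>1$ and $\mathrm e^{a(t-s)/2}\le g(r)$, so that

$$|x(t)|\le\psi(2g(r))\le\mathrm e^{-\omega(t-s)}g(r)^{2\omega/a}\psi(2g(r)).$$

It suffices to choose $\bar\gamma$ with the stated properties and with $\bar\gamma(r)\ge g(r)^{2\omega/a}\psi(2g(r))$ for $r\ge1$. ∎

We now modify the scheme. Whenever an episode is due to start with $|x|>\delta$, a *search* is performed instead. Its parameters are chosen in the following order.

1. Take $D_0$ with $\{V\le1+\chi(0)/a\}\subset\mathcal B(D_0)$. The solutions $\bar x$ of $\dot{\bar x}=f(\bar x,k(\bar x))$ starting in $\mathcal B(D_0)$ are uniformly bounded. They lie in $\mathcal B(\delta/2)$ at a common time $P_2$, a multiple of $\Delta$. Let $U\ge K\bar L$ bound the inputs $k(\bar x)$, and take $D,\bar\gamma$ from Lemma 5.

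2. By continuous dependence, there is $\varepsilon_1>0$ such that the input $k(\bar x(\cdot))$ gives $|x(P_2)|\le\delta$ whenever $|x(0)-\bar x(0)|\le2\varepsilon_1$ and $\|w\|\le\varepsilon_1$. Let $\mathcal N\subset\mathcal B(D_0)$ be a finite $\varepsilon_1$-net of this ball.

3. Take a multiple $P_1$ of $\Delta$ long enough to send a header and a point of $\mathcal N$ by $b$-fold repetition. Require also that the flow of $\dot x=f(x,0)$ map $\mathcal B(D+1)$ into $\mathcal B(D_0)$ at time $P_1$, which is possible by Assumption 4.

4. Take $0<\varepsilon_2\le\varepsilon_1$ such that disturbances bounded by $\varepsilon_2$ move the endpoints of these unforced solutions by at most $\varepsilon_1$.

In a search, the encoder sends the header *search*. It predicts the unforced state $P_1$ time units ahead and sends a nearest point of $\mathcal N$. The controller applies zero input for time $P_1$, and then $k(\bar x(\cdot))$ for time $P_2$, with $\bar x$ starting at the received point. After that, a new episode is due.

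By construction, a search ends in $\mathcal B(\delta)$ if it starts in $\mathcal B(D+1)$ and $|w|\le\varepsilon_2$ while it lasts.

**Proposition 2.** Under Assumptions 2–4 and (6), the modified scheme achieves global ISS with decay rate $\omega$ and gain $c\bar\gamma$, which has exponent $p$.

*Proof.* Write $\rho=\rho_{\bar\gamma}$. The input is always bounded by $U$, so Lemma 5 gives

$$|x(t)|+|u(t)|\le D+U+\rho(t). \tag{13}$$

We claim that whenever an episode or a search starts, at a time $\theta$,

$$\gamma_p(\min\{|x(\theta)|,\delta\})\le c\rho(\theta). \tag{14}$$

This is clear for $\theta=0$. After an overflow in a frame with $W\le\bar L$, it follows from (10) and (3). After an overflow with $W>\bar L$, it follows from $\rho(\theta)\ge\mathrm e^{-\omega P}\gamma_p(\bar L)$. It remains to treat the instants at which a search ends.

If a search does not directly follow another search, the cases just proved give $\rho\ge\gamma_p(\delta)/c$ at its start. If it does follow another search, the earlier one failed. Then either $\rho>1$ at the start of the earlier search, by Lemma 5, or $|w|>\varepsilon_2$ at some time during it.

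In all cases, (3) bounds $\rho$ below by a fixed positive constant throughout the search, including its endpoint. This completes the proof of (14). Together with (13), it also gives $|x|+|u|\le c\rho$ during searches.

Now let $t$ belong to an episode. Since the episode starts in $\mathcal B(\delta)$, (14) is the same as (11). If $|w|$ has not exceeded $\bar L$ in the current frame before $t$, the argument for (12) applies. Otherwise $\rho(t)\ge\mathrm e^{-\omega P}\gamma_p(\bar L)$, and (13) gives the estimate. ∎

Without dissipativity, we obtain a semi-global result for large packets. Put $\bar z_0=(\kappa+\eta\Delta)/\sigma$. Under any admissible attack, some packet arrives no later than $\bar z_0$ (Shi et al., 2021, Lemma 1, quoting Feng et al., 2021).

**Proposition 3.** Let Assumptions 2 and 3 hold. Let $X>0$, and suppose that the solutions of $\dot x=f(x,0)$ starting in $\mathcal B(X)$ exist on $[0,\bar z_0]$. Then there is $B_0$ with the following property. For all $B\ge B_0$ and $p>(\lambda+\omega)/C$, there are a scheme and $\bar w>0$ such that (4) holds with gain $c\gamma_p$ whenever $|x_0|\le X$ and $\|w\|\le\bar w$.

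*Proof.* Fix a reference scheme from Proposition 1, with packet size $B_1$ and radius $r_1$. Let $t_*$ be the last sampling instant not exceeding $\bar z_0$.

For $\xi\in\mathcal B(X)$, consider the undisturbed solution from $\xi$ with zero input up to $t_*$ and feedback $k$ afterwards. These solutions are uniformly bounded and lie in $\mathcal B(r_1/2)$ at a common sampling instant $t^*>t_*$.

By continuous dependence and compactness, finitely many of their inputs suffice to bring every $x_0\in\mathcal B(X)$ into $\mathcal B(r_1)$ at time $t^*$, along uniformly bounded trajectories, for all small $w$. Choose $B_0\ge B_1$ so that a packet can name any of these inputs or one extra symbol.

Given $B\ge B_0$ and $p$, let $r_0$ be the radius of the corresponding scheme of Proposition 1. Precede that scheme by a stage in which all packets up to $t_*$ carry the same symbol.

- If $|x_0|\le\delta_0$, this is the extra symbol, and the input is zero until $t_*+\Delta$.
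- Otherwise, the symbol names a suitable input. The controller applies it up to $t^*$, and the reference scheme then runs for a fixed time.

If this time is long and $\delta_0,\bar w>0$ are small, the stage ends in $\mathcal B(r_0)$. In both cases it has fixed length, and $|x(t)|+|u(t)|\le c(|x_0|+\|w\|_{[0,t[})$ during it. Proposition 1 and (3) finish the proof. ∎

## 6 Optimality of the Data Rate and the Gain

We now consider arbitrary schemes and drop Assumptions 2–4. The first lemma adapts the usual volume argument (Nair et al., 2004; Colonius, 2012).

**Lemma 6.** If a scheme achieves local ISS with decay rate $\omega>0$ and any gain, then $C_a\ge\Lambda(\omega)$. If the gain has a finite exponent, then every uncontrollable eigenvalue has real part at most $-\omega$.

*Proof.* Take $w=0$. Split $\mathbb R^n=X_1\oplus X_2$ into the spectral subspaces of $A$ with real parts $>-\omega$ and $\le-\omega$, and let $d=\dim X_1$. There are inner products on these subspaces and numbers $\alpha_1>\alpha_2$ such that

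$$\langle e_1,Ae_1\rangle\ge\alpha_1|e_1|^2,\qquad\langle e_2,Ae_2\rangle\le\alpha_2|e_2|^2 .$$

Consider initial states in $X_1\cap\mathcal B(r)$. By (4), the difference $e$ of two solutions with the same input satisfies $|\dot e-Ae|\le\nu|e|$, where $\nu\to0$ as $r\to0$. For small $\nu$,

$$\frac d{dt}\big(|e_1|^2-|e_2|^2\big)\ge(\alpha_1+\alpha_2)\big(|e_1|^2-|e_2|^2\big).$$

Since $e_2(0)=0$, we get $|e_2|\le|e_1|$. Therefore $|\dot e_1-Ae_1|\le c\nu|e_1|$, and

$$|e_1(t_i)|\le(1+c\nu)\,|\mathrm e^{-A\Delta}e_1(t_{i+1})| .$$

Take any family of these solutions sharing one input on $[0,t_N[$. By the last inequality, the outer measure of the set of their $X_1$-components is multiplied in each slot by at least

$$(1+c\nu)^{-d}\,\mathrm e^{(\Lambda(\omega)-d\omega)\Delta}.$$

At time $t_N$, this measure is at most $c\,\mathrm e^{-d\omega t_N}$ by (4). The initial states of the family thus have outer measure at most $c(1+c\nu)^{dN}\mathrm e^{-\Lambda(\omega)t_N}$.

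By Lemma 1(c), some attack lets at most $s_N+b$ of the first $N$ packets through. Under it, there are at most $q^b\mathrm e^{C_at_N}$ inputs, and their families cover $X_1\cap\mathcal B(r)$. Letting $N\to\infty$ and then $r\to0$ gives $C_a\ge\Lambda(\omega)$.

For the second claim, suppose that $v^*A=\zeta v^*$ and $v^*G=0$, with $v\ne0$ and $\operatorname{Re}\zeta>-\omega$. For small $r=|x_0|$, (2) and (4) show that $z=v^*x$ satisfies

$$|\dot z-\zeta z|\le c\,\gamma(r)^2\mathrm e^{-2\omega t},\qquad\mathrm e^{-\zeta t}z(t)\to0 .$$

Integration gives $|v^*x_0|\le c\gamma(r)^2=o(r)$ for all $|x_0|=r$, which is impossible. ∎

The next result is the key lower bound. Its proof finds two very different disturbance sizes that the controller cannot distinguish in time. The smaller one forces the input to stay small, so the larger one goes uncorrected.

**Proposition 4.** Let $\omega\ge0$ and $\lambda+\omega>0$. Suppose that a scheme achieves local ISS with decay rate $\omega$ and exponent $p$, even if only for $x_0=0$. Then

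$$p\ge\frac{\lambda+\omega}C .$$

The same holds if the plant is linear, the property is global, and $\gamma(r)=O(r(\ln r)^p)$ as $r\to\infty$ for some $p\ge0$.

*Proof.* Put $\mu=\lambda+\omega$, and suppose that $p<p'<\mu/C$. Using the real or imaginary part of an eigenvector of $A$, choose a real vector $v$ with

$$c^{-1}\mathrm e^{\lambda t}\le|\mathrm e^{At}v|\le c\,\mathrm e^{\lambda t}.$$

Define the test trajectories

$$\xi_\varrho(t)=\varrho\,\min\{t/\Delta,1\}\,\mathrm e^{At}v,\qquad\varrho>0 .$$

For a large parameter $J$, let

$$N=\Big\lceil\frac{p'\ln J}{\mu\Delta}\Big\rceil,\qquad\Theta=J^{p+1}.$$

All constants below are independent of $J$. Note that $\ln\Theta^N=O(\ln^2J)$.

*Step 1: two scales are confused.* Consider the scales $\mathrm e^{-J}\Theta^{-2Nk}$, $k=0,1,\dots$, that lie in $[\mathrm e^{-2J},\mathrm e^{-J}]$. Their number is of order $J/\ln^2J$. For large $J$, it exceeds

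$$q^b\mathrm e^{Ct_N}=O(J^{p'C/\mu}).$$

Feed the samples of each test trajectory to the encoder. We claim that there are two scales and one admissible attack for which the controller's observations agree over the first $N$ packets.

With ACKs, fix an attack that delivers at most $s_N+b$ of these packets. There are then at most $q^b\mathrm e^{C_at_N}$ possible observations, and the claim follows.

Without ACKs, the word sent depends on the scale alone. Since $M_N\le\mathrm e^{C_0t_N}$, more than $M_N$ scales share the same first $b$ symbols. The words of two of them must agree outside some loss pattern $E$, and hence outside $E\setminus\{0,\dots,b-1\}$. Lemma 1(c) supplies the attack.

Call the two scales $r$ and $r'\le\Theta^{-2N}r$, and let $u$ be the common input on $[0,t_N[$. For $\varrho\in\{r,r'\}$, define

$$w_\varrho=\dot\xi_\varrho-f(\xi_\varrho,u)\quad\text{on }[0,t_N[,$$

using right derivatives, and put $w_\varrho=0$ afterwards. By induction over the slots, $(\xi_\varrho,u)$ is the closed-loop response up to $t_N$ to $x_0=0$, the disturbance $w_\varrho$ and the chosen attack.

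The term $\dot\xi_\varrho-A\xi_\varrho$ is $O(\varrho)$ in the first slot and zero later. For large $J$, we also have $|\xi_\varrho(t)|^2\le\mathrm e^{-\omega t}\varrho$ on $[0,t_N]$. By (2), wherever $|u(t)|\le1$,

$$|w_\varrho(t)|\le K_3\big(|u(t)|+\mathrm e^{-\omega t}\varrho\big). \tag{15}$$

The hypothesis on the gain gives

$$\gamma(y)\le K_4J^py\quad\text{for }\mathrm e^{-3J}\le y\le\mathrm e^{-J/2}. \tag{16}$$

For large $J$, every argument of $\gamma$ below lies in this range, and $\mathrm e^{-J/2}\le\min\{r_0,1\}$.

*Step 2: the smaller scale limits the input.* We show by induction that, for $0\le i\le N$,

$$\|u\|_{[0,t_i[}\le\Theta^ir',\qquad\|w_{r'}\|_{[0,t_i[}\le\Theta^ir' .$$

For $i=0$ there is nothing to prove. Suppose that the bounds hold for some $i<N$. Replacing $w_{r'}$ by zero from $t_i$ on does not change the input on $[t_i,t_{i+1}[$. On that slot, (4) and (16) therefore give

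$$|u|\le\gamma(\Theta^ir')\le K_4J^p\Theta^ir' .$$

By (15), $|w_{r'}|\le K_3(K_4J^p+1)\Theta^ir'$ there. Both bounds are at most $\Theta^{i+1}r'$ for large $J$, which completes the induction. In particular,

$$\|u\|_{[0,t_N[}\le\Theta^Nr'\le\Theta^{-N}r\le\mathrm e^{-\omega t_N}r .$$

*Step 3: the larger scale violates the estimate.* By Step 2 and (15), $|w_r(s)|\le2K_3\mathrm e^{-\omega s}r$. Applying (4) and (16) at time $t_N$ gives

$$c^{-1}r\,\mathrm e^{\lambda t_N}\le\sup_{s<t_N}\mathrm e^{-\omega(t_N-s)}\gamma(2K_3\mathrm e^{-\omega s}r)\le cJ^p\mathrm e^{-\omega t_N}r .$$

Thus $J^{p'}\le\mathrm e^{\mu t_N}\le cJ^p$, which is false for large $J$.

For the statement at infinity, use the scales $\mathrm e^{2J}\Theta^{-2Nk}$ in $[\mathrm e^J,\mathrm e^{2J}]$. By linearity, (15) needs no smallness, and (16) now holds on $[\mathrm e^{J/2},\mathrm e^{3J}]$. The three steps are otherwise unchanged. ∎

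Combining these bounds with the construction gives the main result.

**Theorem 1.** *Consider the plant (1) under Assumption 1. Let $\omega>0$ and $\lambda+\omega>0$. Let $C=C_a$ with ACKs and $C=C_0$ without ACKs.*

*(a) If a scheme achieves local ISS with decay rate $\omega$ and exponent $p$, then*

$$C_a\ge\sum_{i=1}^n(\operatorname{Re}\lambda_i+\omega)^+,\qquad p\ge\frac{\lambda+\omega}C,$$

*and $\operatorname{Re}\zeta\le-\omega$ for every uncontrollable eigenvalue $\zeta$ of $(A,G)$.*

*(b) If all these inequalities hold strictly, such a scheme exists. It can be chosen to achieve global ISS if the plant is linear or satisfies Assumptions 3 and 4.*

*(c) For a linear plant, the gain in (b) can be taken $O(r(\ln r)^p)$ as $r\to\infty$ as well. No exponent below $(\lambda+\omega)/C$ is possible there.*

*Proof.* Part (a) follows from Lemma 6 and Proposition 4. Part (b) follows from Propositions 1 and 2, and part (c) from Propositions 1 and 4. ∎

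**Corollary 1.** Let $(A,G)$ be stabilizable and $\lambda>0$. With or without ACKs, local exponential ISS is achievable if and only if

$$B>\frac\Delta{\sigma_*\ln2}\sum_{i=1}^n(\operatorname{Re}\lambda_i)^+ . \tag{17}$$

In that case, the infimum of the achievable exponents over all decay rates $\omega\ge0$ is $\lambda/C$. Both statements also hold for global ISS if the plant is linear or satisfies Assumptions 3 and 4.

*Proof.* Lemma 6 gives $C_a\ge\Lambda(\omega)>\Lambda(0)$, which is (17). Conversely, let (17) hold and $p>\lambda/C$. Then Theorem 1(b) applies for all small $\omega>0$. Proposition 4 excludes $p<\lambda/C$. ∎

It remains to see whether the two exponents really differ.

**Proposition 5.**

(a) $C_0\ge C_a-(\ln2)/\Delta$.

(b) If $\eta\ge7$ and $\kappa\ge4\tau_D/T+2\Delta$, then $\sigma_*=\sigma$, and $C_0<C_a$ for every $B$.

(c) For $B=1$ and fixed $\Delta,T,\tau_D$,

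$$\liminf_{\eta,\kappa\to\infty}\frac{C_a}{C_0}\ge\frac{1-1/T}\sigma .$$

*Proof.* (a) At most $2^Nq^{N-s_N}$ words agree with a given word outside some loss pattern. Greedy selection gives $M_N\ge2^{-N}q^{s_N}$.

(b) Put $\alpha=\tau_D/(T\Delta)$ and $\beta=\sigma\tau_D/\Delta$, so that $1+\alpha+\beta=\tau_D/\Delta$. For $k\ge0$, define

$$i_k=k+\lfloor k\alpha\rfloor+\lfloor k\beta\rfloor,\qquad d_k=\lfloor(k+1)\alpha\rfloor-\lfloor k\alpha\rfloor,$$

$$H_k=\big[\,i_k\Delta,\ (i_k+d_k+2^{-k-1})\Delta\,\big[ .$$

These intervals are disjoint, and $k\tau_D-2\Delta<i_k\Delta\le k\tau_D$. Since $\Delta<\tau_D$, a time interval of length $t$ contains at most $3+t/\tau_D$ of their starting points. It meets at most $4+t/\tau_D$ consecutive intervals $H_k$, whose total length is at most

$$\big((4+t/\tau_D)\alpha+2\big)\Delta=4\tau_D/T+2\Delta+t/T .$$

The attack is therefore admissible. It delivers $\lfloor k\beta\rfloor=\sigma i_k+O(1)$ of the first $i_k$ packets, so $\sigma_*=\sigma$.

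Now divide time into blocks of $N_0$ slots, with $N_0$ large. In each block, delete two of the intervals that start there. The set $S_l$ of delivered packets in block $l$ then has $\sigma N_0+O(1)$ elements, uniformly in $l$ and $N_0$.

The attacker may add up to two pulses anywhere in each $S_l$. Indeed, compared with the original attack, complete blocks gain no starting points. A time interval meets at most two blocks partially, so it gains at most four.

Two words of a zero-error code must consequently differ in at least three positions of some $S_l$. The products over $l$ of the Hamming balls of radius one about their restrictions to $S_l$ are thus disjoint. Hence

$$M_{kN_0}\le\prod_{l=1}^k\frac{q^{\#S_l}}{1+\#S_l}.$$

It follows that $N_0\Delta C_0\le N_0\Delta C_a-\ln N_0+O(1)$. For large $N_0$, this gives $C_0<C_a$.

(c) In each block of $N_0$ slots, let one interval of length at most $N_0\Delta/T$ destroy the first $\lfloor N_0/T\rfloor$ packets. Let up to $N_2=\lfloor N_0\Delta/\tau_D\rfloor-1$ pulses fall anywhere among the remaining $N_1$ packets. This is admissible once $\eta\ge2N_0\Delta/\tau_D$ and $\kappa\ge2N_0\Delta/T$.

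The same packing argument, with radius $\lfloor N_2/2\rfloor$, gives

$$N_0\Delta C_0\le N_1\ln2-\ln\binom{N_1}{\lfloor N_2/2\rfloor}.$$

Put $\vartheta=1-1/T$ and $y=\sigma/\vartheta$. As $N_0\to\infty$, we have $N_1/N_0\to\vartheta$ and $N_2/N_1\to1-y$. The binary entropy of $(1-y)/2$ is at least $1-y^2$ bits. Stirling's formula therefore gives

$$\limsup_{\eta,\kappa\to\infty}\Delta C_0\le\vartheta y^2\ln2 .$$

Since $\Delta C_a\ge\sigma\ln2$, the claim follows. ∎

**Remark 2.** The packet size is governed by the sum of the unstable real parts, and the gain by the largest one. With ACKs, the optimal exponent is $\lambda\Delta/(\sigma_*B\ln2)$, so doubling a sufficient packet size halves it. It is positive for every finite $B$, which quantifies the obstruction found by Martins (2006).

**Remark 3.** A signal sent through the plant can replace an ACK only if it is stronger than the disturbance. Step 2 of Proposition 4 shows that the controller cannot afford such a signal before it knows the scale of the disturbance. The scale must therefore cross the channel without feedback. By Proposition 5(c), the resulting ratio of the two exponents can be arbitrarily large for one-bit packets under heavy, bursty attacks.

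**Remark 4.** For the estimation error to decay at rate $\omega$, Shi et al. (2021, Remark 3) use at least $n(F+\omega)\Delta/(\sigma\ln2)$ bits. Here $F$ is a Lipschitz constant on a set that depends on the initial bound and on $\kappa,\eta$. Under Assumptions 2–4, any $B>\Lambda(\omega)\Delta/(\sigma\ln2)$ gives this rate for the state itself, for all initial states and all $\kappa,\eta$.

Their theorem does not need Assumptions 2 and 4. It also keeps the state in a prescribed sublevel set, which ours does not. Moreover, our frame length and the constant in our gain depend on $\kappa$ and $\eta$, and may be large when (6) is nearly tight.

## 7 Numerical Examples

We evaluate the bounds for $\Delta=0.1$, $T=2.222$ and $\tau_D=0.714$, the values used by Shi et al. (2021). Then $\sigma\approx0.41$ and $C_a\ge2.84B$.

Consider first their plant with a disturbance added,

$$\dot x=x^2-x^3+u+w,$$

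and their burst allowances $\kappa=0.3$, $\eta=1.3$. For $w=0$ and $|x_0|\le0.65$, they report a theoretical bound of 16 bits and a successful simulation with 2 bits.

Here $A=0$ and $G=1$. Assumption 3 holds with $k(x)=-5x/4$, and Assumption 4 holds with $V=x^2$. By Theorem 1, one bit per packet gives global ISS with any decay rate $0<\omega<2.84$, with or without ACKs. For $\omega=1$, the exponent $0.36$ is achievable with ACKs. Lemma 1 allows $b=13$, so $C_0\ge(\ln2)/1.3$ and the exponent $1.88$ is achievable without them.

Consider next the Lorenz system with an additive disturbance,

$$f(x,u)=\big(10(x_2-x_1),\ \ 28x_1-x_2-x_1x_3+u,\ \ x_1x_2-\tfrac83x_3\big)^\top,$$

and take $\eta=7$, $\kappa=1.5$. The feedback $k(x)=-38x_1$ makes $|x|^2$ a strict Lyapunov function. Assumption 4 holds with $V=x_1^2+x_2^2+(x_3-38)^2$. The only unstable eigenvalue is $\lambda\approx11.83$, and the only uncontrollable one is $-8/3$.

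Proposition 5(b) applies, so (17) becomes $B>4.16$ after rounding. Five bits per packet are thus necessary and sufficient for exponential ISS, locally or globally, with or without ACKs. With ACKs, the optimal exponent is about $0.83$ for $B=5$ and $0.26$ for $B=16$. Without ACKs, it is strictly larger for every $B\ge5$.

## 8 Conclusions

For smooth plants with an unstable, stabilizable linearization, we have determined the least packet size for local exponential ISS under DoS and the optimal logarithmic exponent of the disturbance gain. The packet size does not depend on acknowledgments. The exponent is $\lambda/C_a$ with them and $\lambda/C_0$ without them. The same conclusions hold globally for linear plants and for dissipative plants that are globally stabilizable by smooth state feedback.

We have not decided the equality cases in Theorem 1, and we have bounds but no closed formula for $C_0$. It would also be useful to optimize the constant in the gain and to allow noisy output measurements.

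## References

Brockett, R. W., and Liberzon, D. (2000). Quantized feedback stabilization of linear systems. *IEEE Transactions on Automatic Control*, 45(7).

Colonius, F. (2012). Minimal bit rates and entropy for exponential stabilization. *SIAM Journal on Control and Optimization*, 50(5).

De Persis, C., and Isidori, A. (2004). Stabilizability by state feedback implies stabilizability by encoded state feedback. *Systems & Control Letters*, 53.

De Persis, C., and Tesi, P. (2015). Input-to-state stabilizing control under denial-of-service. *IEEE Transactions on Automatic Control*, 60(11).

Elias, P. (1975). Universal codeword sets and representations of the integers. *IEEE Transactions on Information Theory*, 21(2).

Feng, S., Cetinkaya, A., Ishii, H., Tesi, P., and De Persis, C. (2021). Networked control under DoS attacks: Tradeoffs between resilience and data rate. *IEEE Transactions on Automatic Control*, 66(1).

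Kato, R., Cetinkaya, A., and Ishii, H. (2020). Linearization-based quantized stabilization of nonlinear systems under DoS attacks. arXiv:2012.06273.

Liberzon, D., and Hespanha, J. P. (2005). Stabilization of nonlinear systems with limited information feedback. *IEEE Transactions on Automatic Control*, 50(6).

Liberzon, D., and Nešić, D. (2007). Input-to-state stabilization of linear systems with quantized state measurements. *IEEE Transactions on Automatic Control*, 52(5).

Liu, W., Sun, J., Wang, G., Bullo, F., and Chen, J. (2021). Resilient control under quantization and denial-of-service: Co-designing a deadbeat controller and transmission protocol. arXiv:2103.11862.

Martins, N. C. (2006). Finite gain $l_p$ stabilization requires analog control. *Systems & Control Letters*, 55.

Matveev, A. S., and Savkin, A. V. (2007). Shannon zero error capacity in the problems of state estimation and stabilization via noisy communication channels. *International Journal of Control*, 80(2).

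Nair, G. N., and Evans, R. J. (2004). Stabilizability of stochastic linear systems with finite feedback data rates. *SIAM Journal on Control and Optimization*, 43(2).

Nair, G. N., Evans, R. J., Mareels, I. M. Y., and Moran, W. (2004). Topological feedback entropy and nonlinear stabilization. *IEEE Transactions on Automatic Control*, 49(9).

Saberi, A., Farokhi, F., and Nair, G. N. (2020). Bounded state estimation over finite-state channels: Relating topological entropy and zero-error capacity. arXiv:2003.11954.

Sahai, A., and Mitter, S. (2006). The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I: Scalar systems. *IEEE Transactions on Information Theory*, 52(8).

Shannon, C. E. (1956). The zero error capacity of a noisy channel. *IRE Transactions on Information Theory*, 2(3).

Sharon, Y., and Liberzon, D. (2012). Input to state stabilizing controller for systems with coarse quantization. *IEEE Transactions on Automatic Control*, 57(4).

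Shi, M., Feng, S., and Ishii, H. (2021). Quantized state feedback stabilization of nonlinear systems under denial-of-service. arXiv:2104.04333.

Wakaiki, M., Cetinkaya, A., and Ishii, H. (2020). Stabilization of networked control systems under DoS attacks and output quantization. *IEEE Transactions on Automatic Control*, 65(8).

Zamani, M., and Yang, G. (2026). Input-to-state stabilization of linear systems under data-rate constraints. arXiv:2603.28016.
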